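\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\Xf}{\mathbb{X}_\mathrm{f}}
\newcommand{\Xinf}{\mathbb{X}_\infty}
\newcommand{\Vf}{V_\mathrm{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Sig}{Sig}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Data-driven MPC with terminal conditions: stability from uniform error bounds for linearly stabilizable and bracket-generating plants
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Model Predictive Control (MPC) with terminal conditions and hard state constraints, given a surrogate model whose error is only known to be uniformly small. Suppose that the plant is Lipschitz in the state and has a stabilizable linearization at a known equilibrium. We prove that any sufficiently accurate surrogate, after an explicit correction near the equilibrium, yields recursive feasibility and exponential stability. Neither a proportional error bound nor continuity of the surrogate is assumed. The result holds, for all sufficiently long horizons, on any prescribed compact set of states that can be steered to the equilibrium through the interior of the constraints. The required accuracy and the bound on the constraint tightening are independent of the horizon. With inputs applied in blocks, the result extends to smooth bracket-generating nonholonomic systems with velocity or acceleration inputs and a known bound on the bracket length. There, convergence is exponential with H\"older dependence on the initial state.
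\end{abstract}

\section{Introduction}

\noindent Many predictive controllers rely on models learned from data~\cite{hewing}. The typical guarantee for such a model is a \emph{uniform} bound on its error over a compact set. In the Koopman framework, for instance, bounds of this type are available for kernel Extended Dynamic Mode Decomposition (kEDMD;~\cite{boldphil}). A uniform bound carries no information at states and inputs smaller than the error itself. Hence, Model Predictive Control (MPC) can in general only be expected to approach a neighborhood of the set point.

Results on exact convergence therefore assume a \emph{proportional} bound, which vanishes linearly at the equilibrium. This is the case without terminal conditions~\cite{schimp25,liu,boldio}, with terminal conditions but without state constraints~\cite{kuntz}, and for contraction-based tubes~\cite{higuchi}. Our starting point is the theorem of Schimperna, Bold, K\"ohler, Worthmann and Magni~\cite[Theorem~1]{source}, which covers both terminal conditions and state constraints. It requires a Lipschitz surrogate with small proportional and uniform errors. If the Lipschitz constant exceeds one, the tolerated errors decay exponentially with the horizon, and the tightening, taken from~\cite{limon}, grows until the feasible set is empty. This growth is named in~\cite{source} as the main drawback of the approach. A bounded tightening is known under incremental stabilizability~\cite{koehler18}, and nested constraints are used for robustness in~\cite{grimm}. Recently, Moldenhauer et al.~\cite{mold} obtained a horizon-independent threshold on the proportional error for problems without state or terminal constraints. A horizon-independent regularity estimate near the equilibrium is given in~\cite[Remark~7]{schiller}.

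Nonholonomic systems are outside the scope of~\cite{source,mold}, see Section~\ref{sec:nonholonomic}. For them, quadratic costs may fail even with an exact model~\cite{mw17}, and MPC is tailored to the geometry of a known model instead~\cite{cgw,kren}. Tailored costs have been combined with Koopman surrogates in experiments~\cite{rosenfelder}, but we know of no proof of asymptotic stability under approximation errors in that setting.

We improve~\cite[Theorem~1]{source} in three steps.
\begin{enumerate}
\item On every sublevel set of the cost, the error thresholds and the bound on the tightening can be chosen independently of the horizon (Theorem~\ref{thm:core}). Here a proportional bound is still assumed. Lipschitz continuity of the plant may replace that of the surrogate, the stage cost need not be quadratic, and global optimality is not required. The theorem of~\cite{source} is a special case.
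\item For Lipschitz plants with a stabilizable linearization, a small uniform error suffices once the surrogate is corrected near the origin (Theorem~\ref{thm:uniform}). The correction uses only evaluations of the surrogate. For accurate models and long horizons, the region of attraction contains any given compact set of states that can be steered to the origin with strict constraint satisfaction. The closed-loop cost tends to the optimal cost of doing so.
\item A small uniform error also suffices for smooth bracket-generating systems with velocity or acceleration inputs, provided that the inputs are applied in blocks (Theorem~\ref{thm:nonholonomic}). The stage cost is a polynomial that depends on the vector fields only through their number and a bound on the bracket length.
\end{enumerate}

Several ingredients are borrowed. The shifted input sequence and the use of the two error bounds follow~\cite{source,limon}. Cutting the error propagation off after a fixed number of steps is the idea behind~\cite[Proposition~3]{mold}, and accepting any improvement of a warm start goes back to~\cite{scokaert}. Blending a local linear model into a global one is a common device. Periodically updated open-loop inputs that tolerate errors in the vector fields of a driftless system are due to Bennani and Rouchon~\cite{bennani} and Morin and Samson~\cite{morin}. These designs start from nominal vector fields and do not treat state constraints. Steering by means of iterated integrals appears in~\cite{laff}, and signatures serve as features for data-driven control in~\cite{scamp}.

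Section~\ref{sec:setup} describes the controller, and Section~\ref{sec:analysis} analyzes it. Sections~\ref{sec:uniform} and~\ref{sec:nonholonomic} treat uniform error bounds and nonholonomic systems. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} discusses limitations.
\\

\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $e_i$ for the $i$-th unit vector. The set $[a:b]$ consists of the integers from $a$ to $b$, $\mathcal{B}_r$ is the closed ball of radius $r$ about the origin, and $\ominus$ is the Pontryagin difference.

\section{Setup and MPC with terminal conditions}\label{sec:setup}

\noindent The unknown plant is
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad x\in\bS,\quad u\in\bU .
\end{equation}
The sets $\bS\subset\R^n$ and $\bU\subset\R^m$ are compact convex neighborhoods of the origin, and $f$ is continuous with $f(0,0)=0$. For use in Section~\ref{sec:nonholonomic}, we allow a further constraint $h(x,u)\ge0$, where $h$ is continuous and $h(0,0)>0$. The controller predicts with maps $\tilde f$ and $\tilde h$, which may be discontinuous.

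The signed distance $\sd(z):=\operatorname{dist}(z,\R^n\setminus\bS)-\operatorname{dist}(z,\bS)$ is $1$-Lipschitz. For $\delta\ge0$, the inequality $\sd(z)\ge\delta$ means $z\in\bS\ominus\mathcal{B}_\delta$. The true and predicted constraint margins are
\begin{equation*}
d:=\min\{\sd\circ f,\,h\},\qquad \tilde d:=\min\{\sd\circ\tilde f,\,\tilde h\}.
\end{equation*}
If there is no further constraint, $h$ and $\tilde h$ are omitted throughout.

The stage cost is $\ell=\sigma^2$, where $\sigma$ is continuous and
\begin{equation*}
\sigma(x,u)\ge\|x\|,\qquad |\sigma(x,u)-\sigma(y,u)|\le\Lambda\|x-y\|
\end{equation*}
for some $\Lambda\ge2$. Every cost $\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$ has this form after scaling.

\begin{assumption}[Prediction model]\label{ass:model}
There are $c,\eta,L>0$ with the following properties.
\begin{enumerate}
\item On $\bS\times\bU$, we have $\|f-\tilde f\|\le\min\{c\sigma,\eta\}$ and $|h-\tilde h|\le\eta$.
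\item The maps $\tilde f,\tilde h$ or the maps $f,h$ are $L$-Lipschitz in $x$ for every $u\in\bU$. We set $\nu=0$ in the first case and $\nu=2$ in the second.
\end{enumerate}
\end{assumption}

Section~\ref{sec:uniform} constructs such a model from a uniform bound alone. Assumption~\ref{ass:model} gives $|d-\tilde d|\le\eta$ and, by the triangle inequality,
\begin{align}
&|\tilde d(x,u)-\tilde d(y,u)|\le L\|x-y\|+\nu\eta, \label{eq:lipd}\\
&\|\tilde f(x,u)-\tilde f(y,u)\|\le L\|x-y\| \nonumber\\
&\qquad+\nu\min\big\{\eta,\;c\max\{\sigma(x,u),\sigma(y,u)\}\big\}. \label{eq:lipf}
\end{align}

Fix a horizon $N\ge1$, a tightening $0=\delta_0\le\delta_1\le\dots\le\delta_{N+1}$, a terminal region $\Xf$ and a terminal cost $\Vf$.

\begin{definition}[Admissibility]
For $x\in\bS$ and $\mathbf{u}=(u_k)_{k=0}^{N-1}\in\bU^N$, let $z_0=x$ and $z_{k+1}=\tilde f(z_k,u_k)$. We call $\mathbf{u}$ admissible at $x$ if
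\begin{equation*}
\tilde d(z_k,u_k)\ge\delta_{k+1}\ \text{ for } k\in[0:N-1],\qquad z_N\in\Xf .
\end{equation*}
Its cost is $\sum_{k=0}^{N-1}\ell(z_k,u_k)+\Vf(z_N)$, and $V_N(x)$ is the infimum of this cost over all admissible sequences.
\end{definition}

\begin{assumption}[Terminal conditions]\label{ass:terminal}
We have $\Vf=W^2$ and $\Xf=\{x\in\bS:W(x)\le b\}$, where $b>0$ and $W\ge0$ is $\Lambda$-Lipschitz on $\bS$ with $W(0)=0$. Some $\mu:\Xf\to\bU$ satisfies, for all $x\in\Xf$,
\begin{align}
\tilde d(x,\mu(x))&\ge\delta_{N+1},\label{eq:termmargin}\\
\Vf(\tilde f(x,\mu(x)))&\le\Vf(x)-\ell(x,\mu(x)).\label{eq:termdecrease}
\end{align}
\end{assumption}

Thus, a prediction that has reached a point $y\in\Xf$ can be completed admissibly by $\mu$, at a remaining cost of at most $\Vf(y)$.

Since minimizers need not exist, we work with warm starts. Let $\mathbf{u}$ be the sequence chosen at the previous time, and put $u_N:=\mu(z_N)$. For $j\in[1:N+1]$, the \emph{$j$-th candidate} at the current state applies $u_1,\dots,u_{j-1}$ and then follows $\mu$ along the prediction for the remaining $N-j+1$ steps. Candidates that are undefined or not admissible are discarded. The first candidate uses only $\mu$, and it is also considered at time zero.

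\begin{algorithm}[htb]
\caption{MPC with terminal conditions}\label{alg:MPC}
\raggedright
\smallskip
For $t=0,1,2,\dots$:\\[1mm]
\textit{(1)} Measure $x(t)$ and form the candidates.\\[1mm]
\textit{(2)} Choose an admissible sequence $\mathbf{u}$ at $x(t)$ that costs no more than any candidate. Denote its cost by $J(t)$.\\[1mm]
\textit{(3)} Apply $u(t)=u_0$ to the plant~\eqref{eq:sys}.
\smallskip
\end{algorithm}

Every minimizer is a valid choice in Step~(2), so standard MPC is included.

\section{Recursive feasibility \& exponential stability}\label{sec:analysis}

\noindent Let $a_1:=1$ and $a_{k+1}:=La_k+\nu$. The next theorem involves at most $M+1$ of these amplification factors, however long the horizon is.

\begin{theorem}\label{thm:core}
Let Assumptions~\ref{ass:model} and~\ref{ass:terminal} hold. For $\bar J\ge b^2$ and an integer $M\ge1$, set
\begin{equation*}
\gamma:=\frac{\Lambda^2\bar J}{b^2},\quad \bar k:=\min\{M,N\}+1,\quad \bar a:=\sum_{k=1}^{\bar k}a_k .
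\end{equation*}
Suppose that
\begin{gather}
\alpha:=\gamma\Big(\frac{\Lambda^2}{M}+5\Lambda\bar a c\Big)<1,\qquad 2\Lambda^3\bar a\eta\le b,\label{eq:small}\\
\delta_k-\delta_{k-1}\ge a_k\eta\quad\text{for } k\in[1:\bar k].\label{eq:increments}
\end{gather}
If Algorithm~\ref{alg:MPC} starts with $J(0)\le\bar J$, then an admissible candidate exists at every time $t\ge1$. Moreover, for all $t\ge0$, we have $d(x(t),u(t))\ge\delta_1-\eta\ge0$ and
\begin{align}
\ell(x(t),u(t))&\le\gamma\Big(1-\frac{1-\alpha}{\gamma}\Big)^t\|x(0)\|^2,\label{eq:exp}\\
\sum_{t=0}^\infty\ell(x(t),u(t))&\le\frac{J(0)}{1-\alpha}.\label{eq:perf}
\end{align}
\end{theorem}

\begin{proof}
Consider a time $t$ with $J:=J(t)\le\bar J$. Let $x=x(t)$, let $(z_k,u_k)$ be the chosen prediction, and put $u_N=\mu(z_N)$, $z_{N+1}=\tilde f(z_N,u_N)$ and $\ell_k=\ell(z_k,u_k)$. By admissibility and Assumption~\ref{ass:terminal}, we have $\ell_k\le J$ and $\tilde d(z_k,u_k)\ge\delta_{k+1}$ for all $k\in[0:N]$.

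If $x\in\Xf$, comparison with the first candidate gives $J\le\Vf(x)\le\Lambda^2\|x\|^2$. Otherwise $\|x\|>b/\Lambda$. In both cases,
\begin{equation}\label{eq:upper}
J\le\gamma\|x\|^2\le\gamma\ell_0 .
\end{equation}

\noindent\textbf{Choice of the candidate.} We claim that some $j\in[1:\bar k]$ satisfies
\begin{gather}
\Vf(z_j)\le(1-\Lambda^{-2})\,b^2,\label{eq:inside}\\
\hat J:=\sum_{k=1}^{j-1}\ell_k+\Vf(z_j)\le J-\ell_0+\frac{\Lambda^2}{M}J.\label{eq:tail}
\end{gather}
If $N\le M$, take $j=N+1$. Both inequalities follow from~\eqref{eq:termdecrease}, since $\ell_N\ge\|z_N\|^2\ge\Lambda^{-2}\Vf(z_N)$.

If $N>M$, then $\ell_1+\dots+\ell_M\le J$, so $\ell_j\le J/M$ for some $j\in[1:M]$. Hence $\Vf(z_j)\le\Lambda^2J/M$, which gives~\eqref{eq:tail}. By~\eqref{eq:small}, $\Lambda^2J/M\le\gamma b^2/M\le b^2/\Lambda^2$. This gives~\eqref{eq:inside} because $\Lambda\ge2$.
\\

\noindent\textbf{Recursive feasibility.} Let $y_1:=f(x,u_0)=x(t+1)$, let $y_{k+1}:=\tilde f(y_k,u_k)$ for $k\in[1:j-1]$, and write $D_k:=\|y_k-z_k\|$. We show by induction that $y_k\in\bS$ and $D_k\le a_k\eta$ for $k\in[1:j]$.

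For $k=1$, we have $D_1\le\eta$ and $d(x,u_0)\ge\delta_1-\eta\ge0$. If the statement holds for some $k<j$, then \eqref{eq:lipf} gives $D_{k+1}\le a_{k+1}\eta$, while \eqref{eq:lipd} and~\eqref{eq:increments} give
\begin{equation*}
\tilde d(y_k,u_k)\ge\delta_{k+1}-a_{k+1}\eta\ge\delta_k .
\end{equation*}
In particular, $y_{k+1}\in\bS$. The pair $(y_k,u_k)$ has position $k-1$ in the new prediction, so this inequality is exactly its tightened constraint. Finally, \eqref{eq:inside} and~\eqref{eq:small} imply
\begin{equation*}
W(y_j)\le b\Big(1-\frac{1}{2\Lambda^2}\Big)+\Lambda\bar a\eta\le b .
\end{equation*}
Thus $y_j\in\Xf$, the $j$-th candidate is admissible, and
\begin{equation}\label{eq:candcost}
J(t+1)\le\sum_{k=1}^{j-1}\sigma(y_k,u_k)^2+W(y_j)^2 .
\end{equation}

\noindent\textbf{Exponential stability.} Note that $4\Lambda\bar ac\le1$ by~\eqref{eq:small}. A second induction shows
\begin{equation}\label{eq:relative}
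D_k\le2a_kc\sqrt J\qquad\text{for } k\in[1:j].
\end{equation}
Indeed, $D_1\le c\sqrt{\ell_0}\le c\sqrt J$. If \eqref{eq:relative} holds for some $k<j$, then $\sigma(y_k,u_k)\le\sqrt J+\Lambda D_k\le2\sqrt J$. Hence \eqref{eq:lipf} yields $D_{k+1}\le LD_k+2\nu c\sqrt J\le2a_{k+1}c\sqrt J$.

We apply the triangle inequality in $\R^j$ to~\eqref{eq:candcost} and use that $\sigma$ and $W$ are $\Lambda$-Lipschitz. This gives
\begin{equation*}
J(t+1)^{1/2}\le\hat J^{1/2}+\Lambda\sum_{k=1}^jD_k\le\hat J^{1/2}+2\Lambda\bar ac\,J^{1/2}.
\end{equation*}
By~\eqref{eq:small} and~\eqref{eq:upper}, $\Lambda^2J/M\le J/\gamma\le\ell_0$, so that $\hat J\le J$. Squaring and using \eqref{eq:tail} and~\eqref{eq:upper}, we obtain
\begin{align*}
J(t+1)&\le\hat J+5\Lambda\bar ac\,J\le J-\ell_0+\frac{\alpha}{\gamma}J\\
&\le J-(1-\alpha)\ell_0\le\Big(1-\frac{1-\alpha}{\gamma}\Big)J .
\end{align*}
In particular, $J(t+1)\le\bar J$, and the argument can be repeated. Iterating the last bound gives~\eqref{eq:exp}, and summing the one before it gives~\eqref{eq:perf}.
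\end{proof}

To obtain conditions free of $N$, take $M=\lceil4\gamma\Lambda^2\rceil$ and $a^\star=a_1+\dots+a_{M+1}$. Then \eqref{eq:small} and~\eqref{eq:increments} hold with $\alpha\le1/2$ for every horizon if
\begin{equation*}
c\le\frac{1}{20\gamma\Lambda a^\star},\quad \eta\le\frac{b}{2\Lambda^3a^\star},\quad \delta_k=\eta\!\!\sum_{i=1}^{\min\{k,M+1\}}\!\!a_i .
\end{equation*}
This tightening never exceeds $a^\star\eta$, although no incremental stabilizability is assumed. Section~\ref{sec:examples} shows that the cost level $\bar J$ cannot simply be dropped.

Theorem~\ref{thm:core} also contains~\cite[Theorem~1]{source}. There, $N$ is fixed, $\nu=0$, $h$ is absent, the constants of the terminal conditions do not depend on the accuracy, and $\delta_k=\eta\sum_{i<k}L^i$. This tightening satisfies~\eqref{eq:increments} with equality. The level $\bar J=N\max\ell+b^2$ covers every feasible state, and for $M\ge\max\{N,2\gamma\Lambda^2\}$, condition~\eqref{eq:small} holds once $c$ and $\eta$ are small.

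It remains to derive~\eqref{eq:termmargin} from the inclusion $\Xf\subseteq\bS\ominus\mathcal{B}_{\delta_N}$ assumed in~\cite{source}. For $x\in\Xf$, consider the ball of radius $b/(2\Lambda^3)$ about $\tilde f(x,\mu(x))$. Its center satisfies~\eqref{eq:inside}, so all its points in $\bS$ belong to $\Xf\subset\operatorname{int}\bS$. The ball therefore misses $\partial\bS$ and lies in $\Xf$. Hence $\tilde d(x,\mu(x))\ge\delta_N+b/(2\Lambda^3)\ge\delta_{N+1}$.

\section{Surrogates with uniform error bounds}\label{sec:uniform}

\noindent We now drop Assumptions~\ref{ass:model} and~\ref{ass:terminal}. We are given arbitrary maps $f^\eps,h^\eps$ and a number $\eps>0$ with
\begin{equation}\label{eq:uniform}
\|f-f^\eps\|\le\eps,\qquad|h-h^\eps|\le\eps\qquad\text{on }\bS\times\bU .
\end{equation}
They need not be continuous, and $f^\eps(0,0)$ need not vanish. All further hypotheses concern the plant.

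\begin{assumption}[Plant]\label{ass:plant}
The maps $f,h$ are $L$-Lipschitz in $x$ for every $u\in\bU$. We know a continuous function $\varrho:\bU\to\R_{\ge0}$ vanishing exactly at $u=0$, a map $\psi:\bU\to\R^{n_\psi}$, a map $\Gamma$ from a neighborhood of $0\in\R^{n_\psi}$ to $\bU$, and a constant $C_\Gamma$ such that
\begin{equation}\label{eq:lift}
\|\psi(u)\|\le\varrho(u),\ \ \psi(\Gamma(w))=w,\ \ \varrho(\Gamma(w))\le C_\Gamma\|w\|.
\end{equation}
For an unknown stabilizable pair $(A,B)$, as $(x,u)\to0$,
\begin{equation}\label{eq:expansion}
f(x,u)=Ax+B\psi(u)+o(\|x\|+\varrho(u)).
\end{equation}
\end{assumption}

We use the stage cost $\ell(x,u)=\|x\|_Q^2+\varrho(u)^2$ with $Q\succeq I$. In the basic case, $\psi$ and $\Gamma$ are the identity and $\varrho(u)=\|u\|_R$ with $R\succeq I$. Up to scaling, $\ell$ is then any cost allowed in~\cite{source}, and \eqref{eq:expansion} says that $f$ is differentiable at the origin with a stabilizable linearization. The general form is needed in Section~\ref{sec:nonholonomic}.
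\\

\noindent\textbf{Corrected model}: The design has two parameters $r,b>0$. Define matrices $\hat A$ and $\hat B$ by
\begin{equation*}
\hat Ae_i:=f^\eps(re_i,0)/r,\qquad\hat Be_i:=f^\eps(0,\Gamma(re_i))/r .
\end{equation*}
Let $\chi:\R_{\ge0}\to[0,1]$ equal one on $[0,1]$ and zero on $[2,\infty)$. We set $\tilde h:=h^\eps$ and
\begin{gather}
\tilde f:=\chi(\sigma/r)\big(\hat Ax+\hat B\psi(u)\big)+\big(1-\chi(\sigma/r)\big)f^\eps,\label{eq:patch}\\
\delta_k:=r(1-2^{-k}).\nonumber
\end{gather}
The surrogate is changed only where $\sigma<2r$. The tightening stays below $r$ and requires no knowledge of $L$.
\\

\noindent\textbf{Terminal conditions}: Let $P$ and $K$ be the cost matrix and gain of the linear-quadratic regulator for $(\hat A,\hat B)$ with identity weights. With $A_K:=\hat A+\hat BK$, they satisfy
\begin{equation}\label{eq:riccati}
\|x\|_P^2=\|x\|^2+\|Kx\|^2+\|A_Kx\|_P^2 .
\end{equation}
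Put $\kappa:=\max\{\|Q\|^{1/2},C_\Gamma\}$ and
\begin{gather*}
\mu(x):=\Gamma(Kx),\qquad\Vf(x):=2\kappa^2\|x\|_P^2,\\
\Xf:=\{x\in\bS:\Vf(x)\le b^2\}.
\end{gather*}

We compare the closed loop with what can be achieved when the plant is known. Call an infinite input sequence \emph{strictly feasible} for $x\in\bS$ if the plant trajectory from $x$ satisfies $d(x_k,u_k)>0$ for all $k$ and $x_k\to0$. Let $\Xinf$ be the set of states that have such a sequence, and let $V_\infty(x)$ be the infimum of $\sum_k\ell(x_k,u_k)$ over these sequences. Finally, set
\begin{equation*}
\theta:=\max\{r,\eps/r\}.
\end{equation*}
The choice $r=\sqrt\eps$ gives $\theta=\sqrt\eps$.

\begin{theorem}\label{thm:uniform}
Under Assumption~\ref{ass:plant}, there is $b_0>0$ with the following property. For every $b\in(0,b_0]$ and every compact $\bK\subseteq\Xinf$, there are $\theta_0,C>0$, $\lambda\in(0,1)$ and $N_0\in\N$ such that the above design is well defined whenever \eqref{eq:uniform} holds and $\theta\le\theta_0$. Moreover, Algorithm~\ref{alg:MPC}, initialized with $J(0)\le V_N(x(0))+r$, then behaves as follows.
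\begin{enumerate}
\item For all $N\ge N_0$ and $x(0)\in\bK$, it is feasible at all times, the plant satisfies the constraints, and
\begin{equation}\label{eq:main}
\|x(t)\|+\varrho(u(t))\le C\lambda^t\|x(0)\| .
\end{equation}
\item On a fixed neighborhood of the origin, the same holds for all $N\ge1$.
\item For each $x(0)\in\bK$, the cost $\sum_t\ell(x(t),u(t))$ converges to $V_\infty(x(0))$ as $\theta\to0$ and $N\to\infty$, with no relation between $\theta$ and $N$ required.
\end{enumerate}
\end{theorem}

\begin{proof}
All smallness requirements on $\theta$ below are independent of $N$ and of the particular surrogate.

\noindent\textbf{Error bounds.} Let $\omega(\rho)$ be the supremum of $\|f(x,u)-Ax-B\psi(u)\|/\sigma(x,u)$ over $0<\sigma(x,u)\le\rho$. By~\eqref{eq:expansion}, $\omega(\rho)\to0$ as $\rho\to0$. For small $r$, the points at which $f^\eps$ is evaluated to form $\hat A$ and $\hat B$ lie in $\bS\times\bU$ and satisfy $\sigma\le\kappa r$. Each column of $[\hat A-A,\ \hat B-B]$ therefore has norm at most $\eps/r+\kappa\omega(\kappa r)$. Hence the norm $\Delta$ of this matrix tends to zero with $\theta$. Since $\|(x,\psi(u))\|\le\sigma(x,u)$,
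\begin{equation}\label{eq:linerror}
\|f(x,u)-\hat Ax-\hat B\psi(u)\|\le(\Delta+\omega(\sigma))\,\sigma .
\end{equation}
Define
\begin{equation*}
c:=\Delta+\omega(2r)+\eps/r,\qquad\eta:=2rc .
\end{equation*}
Where $\chi(\sigma/r)>0$, we have $\sigma\le2r$, so the error~\eqref{eq:linerror} is at most $\min\{c\sigma,\eta\}$. Where $\chi(\sigma/r)<1$, we have $\sigma\ge r$, so $\eps\le rc\le\min\{c\sigma,\eta\}$. As \eqref{eq:patch} is a convex combination and $\eps\le\eta$, Assumption~\ref{ass:model} holds with $\nu=2$. Moreover, $c\to0$ as $\theta\to0$.
\\

\noindent\textbf{Terminal conditions.} By stabilizability, there are $K_0$ and $P_0\succ0$ with
\begin{equation*}
(A+BK_0)^\top P_0(A+BK_0)-P_0\preceq-2(I+K_0^\top K_0).
\end{equation*}
For small $\Delta$, the pair $(\hat A,\hat B)$ satisfies this inequality without the factor~$2$. It is then stabilizable, and $I\preceq P\preceq P_0$ by optimality of the regulator. Thus $\sigma$ and $W=\Vf^{1/2}$ are Lipschitz in $x$ with the fixed constant $\Lambda:=2\kappa\|P_0\|^{1/2}\ge2$.

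Let $x\in\Xf$. By~\eqref{eq:riccati}, $\|Kx\|\le b$, so $\mu(x)$ is defined if $b_0$ is small. By \eqref{eq:lift} and~\eqref{eq:riccati},
\begin{equation}\label{eq:ellmu}
\ell(x,\mu(x))\le\kappa^2(\|x\|^2+\|Kx\|^2)\le\Vf(x),
\end{equation}
whence $\sigma(x,\mu(x))\le\min\{b,\Lambda\|x\|\}$. Since $\psi(\mu(x))=Kx$, Assumption~\ref{ass:model} and~\eqref{eq:linerror} give
\begin{equation*}
\|\tilde f(x,\mu(x))-A_Kx\|\le\zeta\|x\|,\qquad\zeta:=\Lambda(2c+\omega(b)).
\end{equation*}
Choose $b_0$ and $\theta_0$ so small that $\|P_0\|(2\zeta+\zeta^2)\le1/2$. Then \eqref{eq:riccati} implies
\begin{align*}
\|\tilde f(x,\mu(x))\|_P^2&\le\|A_Kx\|_P^2+\|P_0\|(2\zeta+\zeta^2)\|x\|^2\\
&\le\|x\|_P^2-\tfrac12(\|x\|^2+\|Kx\|^2).
\end{align*}
Multiplying by $2\kappa^2$ and using~\eqref{eq:ellmu} proves~\eqref{eq:termdecrease}.

The set $\{\sigma\le b_0\}$ shrinks to the origin as $b_0\to0$. We may thus assume $d\ge d(0,0)/2>0$ on it. For small $\theta$, it follows that $\tilde d(x,\mu(x))\ge d(0,0)/2-\eta\ge r$. This proves~\eqref{eq:termmargin}, so Assumption~\ref{ass:terminal} holds for every $N$.
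\\

\noindent\textbf{Initial feasibility.} Let $x\in\bK$. Take a strictly feasible trajectory $(x_k,u_k)$ from $x$ and a time $T\ge1$ with $\|x_T\|<b/\Lambda$. Apply its first $T$ inputs to $\tilde f$, starting from $z_0\in\bS$. As long as $z_k\in\bS$,
\begin{align*}
\|z_{k+1}-x_{k+1}\|&\le L\|z_k-x_k\|+\eta,\\
\tilde d(z_k,u_k)&\ge d(x_k,u_k)-L\|z_k-x_k\|-\eta .
\end{align*}
The finitely many margins $d(x_k,u_k)$, $k<T$, are positive. Hence, for all $z_0$ in a neighborhood of $x$ and all small $\theta$, induction gives $\tilde d(z_k,u_k)\ge r$ for $k<T$ and $\|z_T\|\le b/\Lambda$. Completion by $\mu$ yields an admissible sequence for every $N\ge T$, and
\begin{equation}\label{eq:initial}
V_N(z_0)\le\sum_{k=0}^{T-1}\ell(z_k,u_k)+\Lambda^2\|z_T\|^2 .
\end{equation}
Finitely many such neighborhoods cover $\bK$. Let $N_0$ be the largest of their times $T$. For small $\theta\le1$, all $N\ge N_0$ and all $x(0)\in\bK$, we obtain
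\begin{equation*}
J(0)\le\bar J:=N_0\max\ell+b^2+1 .
\end{equation*}
If $\|x(0)\|\le b/\Lambda$, the first candidate gives this bound for every $N\ge1$.
\\

\noindent\textbf{Stability.} Let $\varsigma\in(0,1/2]$ and fix $M\ge2\gamma\Lambda^2/\varsigma$. The controller does not depend on $M$. Since $\bar a\le a_1+\dots+a_{M+1}$ and $c,\eta\to0$, condition~\eqref{eq:small} holds with $\alpha\le\varsigma$ for small $\theta$. Condition~\eqref{eq:increments} reads $2^{-k}r\ge2rca_k$ and is needed only for $k\le M+1$, so it also holds for small $\theta$. With $\varsigma=1/2$, Theorem~\ref{thm:core} proves the first two assertions for $C=\sqrt{2\gamma}$ and $\lambda^2=1-1/(2\gamma)$.
\\

\noindent\textbf{Performance.} Once $c<1/4$, we have $\delta_1>\eta$. The closed-loop inputs are then strictly feasible, so their cost, which is finite, is at least $V_\infty(x(0))$.

Conversely, choose a strictly feasible trajectory from $x(0)$ with cost at most $V_\infty(x(0))+\varsigma$, and choose $T$ with $\Lambda^2\|x_T\|^2<\min\{\varsigma,b^2\}$. By~\eqref{eq:initial} with $z_0=x(0)$ and continuity of $\ell$, we have $J(0)\le V_\infty(x(0))+3\varsigma$ for $N\ge T$ and small $\theta$. By~\eqref{eq:perf}, the closed-loop cost is eventually at most $(V_\infty(x(0))+3\varsigma)/(1-\varsigma)$. Since $\varsigma$ can be arbitrarily small, the third assertion follows.
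\end{proof}

The set $\Xinf$ is maximal in the sense that no controller steers any other state to the origin with strict constraint satisfaction.

Theorem~\ref{thm:uniform} applies to every learning method that attains~\eqref{eq:uniform} with small $\eps$. For kEDMD, the uniform bounds of~\cite{boldphil,schimp25} are enough. The equilibrium constraint in the regression and the Lipschitz estimate used in~\cite{source} become unnecessary. Small noise in the training data is also allowed. For example, let $f$ be $L'$-Lipschitz in $(x,u)$ and be sampled with errors at most $\eps'$ on a finite $\rho$-net of $\bS\times\bU$. Then nearest-neighbor regression attains $\eps=L'\rho+\eps'$.

\section{Nonholonomic systems}\label{sec:nonholonomic}

\noindent Let $q\in\R^{n_q}$ and $G=[g_1\mid\dots\mid g_m]$. We consider plants with velocity inputs or with acceleration inputs,
\begin{align}
\dot q&=G(q)u, & x&=q,\label{eq:kin}\\
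\dot q&=G(q)v,\quad\dot v=Zu, & x&=(q,v).\label{eq:dyn}
\end{align}
Both $G$ and the invertible matrix $Z\in\R^{m\times m}$ are unknown. The map $f$ is the exact discretization with zero-order hold and period $\tau>0$, and the constraints are $x\in\bS$ and $u\in\bU$.

\begin{assumption}[Brackets]\label{ass:bracket}
The vector fields $g_i$ are smooth, and solutions exist for all times. For a known integer $s$, the $g_i$ and their iterated Lie brackets of length at most $s$ span $\R^{n_q}$ at $q=0$.
\end{assumption}

If $\operatorname{rank}G(0)<n_q$, the theorems of~\cite{source,mold} cannot apply to $f$, for a reason familiar from~\cite{mw17}. Both would give $\sum_t(\|x(t)\|^2+\|u(t)\|^2)=O(\|x(0)\|^2)$. Take $\xi\ne0$ with $\xi^\top G(0)=0$. The increment $\xi^\top(q^+-q)$ is a smooth function of $(x,u)$ that vanishes at the origin together with its first derivatives. Summing the increments would give $|\xi^\top q(0)|=O(\|x(0)\|^2)$, which is false for $q(0)$ along $\xi$ and zero initial velocity. We show that Assumption~\ref{ass:plant} nevertheless holds for blocks of inputs.
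\\

\noindent\textbf{Signatures}: Let $\mathcal{A}$ be the algebra of real polynomials in noncommuting variables $X_1,\dots,X_m$, with all terms of degree above $s$ set to zero. Fix a Euclidean norm on $\mathcal{A}$. Let $\mathfrak{g}\subset\mathcal{A}$ be the Lie algebra generated by the $X_i$, and write $\xi\cdot X=\sum_i\xi_iX_i$. The signature $\Sig\varphi\in\mathcal{A}$ of a piecewise continuous signal $\varphi:[0,T]\to\R^m$ has constant term one, and its coefficient of $X_{i_1}\cdots X_{i_k}$ is
\begin{equation*}
\int_{0<t_1<\dots<t_k<T}\varphi_{i_1}(t_1)\cdots\varphi_{i_k}(t_k)\,\mathrm{d}t_1\cdots\mathrm{d}t_k .
\end{equation*}
We use two classical facts.
\begin{itemize}
\item[(F1)] $\log\Sig\varphi\in\mathfrak{g}$, and concatenating signals multiplies their signatures. If $\varphi$ takes values in a line through the origin, then $\Sig\varphi=\exp((\int\varphi)\cdot X)$. See~\cite{chen}.
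\item[(F2)] There are $p_0\in\N$ and $C_0>0$ such that every $w\in\mathfrak{g}$ with $\|w\|\le1$ admits a factorization $\exp w=\exp(\xi^1\cdot X)\cdots\exp(\xi^{p_0}\cdot X)$ with $\|\xi^j\|\le C_0\|w\|^{1/s}$. This is~\cite[Lemma~1.40]{folland} for the stratified group $\exp\mathfrak{g}$, whose homogeneous norm is $O(\|w\|^{1/s})$ for $\|w\|\le1$.
\end{itemize}

\noindent\textbf{Block system}: Set $p=p_0$ for~\eqref{eq:kin} and $p=2p_0+1$ for~\eqref{eq:dyn}. A block $\bar u=(u^1,\dots,u^p)\in\bU^p$ defines a piecewise constant signal on $[0,p\tau]$. For~\eqref{eq:kin}, let $\varphi$ be this signal and $\psi(\bar u):=\log\Sig\varphi$. For~\eqref{eq:dyn}, let $\varphi$ be its primitive with $\varphi(0)=0$ and $\psi(\bar u):=(\log\Sig\varphi,\varphi(p\tau))$. In both cases, we put
\begin{equation}\label{eq:gauge}
\varrho(\bar u)^2:=\|\psi(\bar u)\|^2+\|\bar u\|^{2s}.
\end{equation}
The stage cost $\|x\|_Q^2+\varrho(\bar u)^2$ is a polynomial that involves neither $G$ nor $Z$.

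Let $\Pi$ be the Euclidean projection onto $\bS$. With $x^0=x$ and $x^j=f(\Pi x^{j-1},u^j)$, define
\begin{equation*}
F(x,\bar u):=x^p,\qquad H(x,\bar u):=\min_{j\in[1:p]}\sd(x^j).
\end{equation*}
Whenever $H\ge0$, the projections are inactive and the $x^j$ are the plant states. Define $F^\eps$ and $H^\eps$ in the same way from $f^\eps$. By \emph{block MPC}, we mean the controller of Theorem~\ref{thm:uniform} designed from $(F^\eps,H^\eps)$ with $r=\sqrt\eps$. It optimizes over $N$ blocks and applies the first one.

\begin{theorem}\label{thm:nonholonomic}
Let \eqref{eq:kin} or~\eqref{eq:dyn} satisfy Assumption~\ref{ass:bracket}. For every sufficiently small $b>0$ and every compact $\bK\subseteq\Xinf$, there are $\eps_0,C>0$, $\lambda\in(0,1)$ and $N_0\in\N$ such that the following holds. If $\|f-f^\eps\|\le\eps\le\eps_0$ on $\bS\times\bU$, $N\ge N_0$ and $x(0)\in\bK$, then block MPC is feasible at all times. At every sampling instant $t$, the constraints hold and
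\begin{equation}\label{eq:hoelder}
\|x(t)\|+\|u(t)\|\le C\lambda^t\|x(0)\|^{1/s}.
\end{equation}
On a fixed neighborhood of the origin, this is true for all $N\ge1$. For~\eqref{eq:kin}, we have $\operatorname{int}\bS\subseteq\Xinf$ if the $g_i$ and their brackets span $\R^{n_q}$ at every point of $\operatorname{int}\bS$.
\end{theorem}

\begin{proof}
We verify Assumption~\ref{ass:plant} for $(F,H)$. The smooth map $f$ is $L$-Lipschitz in $x$ on $\bS\times\bU$ for some $L\ge1$. As $\Pi$ is nonexpansive, $F$ and $H$ are continuous and $L^p$-Lipschitz in $x$. Also, $F(0,0)=0$ and $H(0,0)>0$.
\\

\noindent\textbf{Right inverse.} For~\eqref{eq:kin}, factor $\exp w$ by (F2) and let $\Gamma(w):=(\xi^1,\dots,\xi^{p_0})/\tau$.

For~\eqref{eq:dyn}, let $w=(w',w'')\in\mathfrak{g}\times\R^m$ be small. The logarithm of $\exp(w')\exp(-\frac{\tau}{2}w''\cdot X)$ lies in $\mathfrak{g}$ and has norm $O(\|w\|)$. Factor this element by (F2) and let
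\begin{equation*}
\Gamma(w):=(\xi^1,-\xi^1,\dots,\xi^{p_0},-\xi^{p_0},\tau w'')/\tau^2 .
\end{equation*}
During the $j$-th pair of periods, $\varphi$ is parallel to $\xi^j$, starts and ends at zero, and has integral $\xi^j$. During the last period, it grows linearly from zero to $w''$ and has integral $\tau w''/2$.

In both cases, (F1) gives $\psi(\Gamma(w))=w$, and $\|\Gamma(w)\|=O(\|w\|^{1/s})$. Thus $\Gamma(w)\in\bU^p$ for small $w$, and \eqref{eq:lift} follows from~\eqref{eq:gauge}.
\\

\noindent\textbf{Expansion.} Near the origin, the projections are inactive and $F$ is smooth. With $A:=\partial_xF(0,0)$,
\begin{equation}\label{eq:taylorx}
F(x,\bar u)=F(0,\bar u)+Ax+O(\|x\|^2+\|x\|\|\bar u\|).
\end{equation}
Starting from $x=0$, the configuration obeys $\dot q=\sum_i\varphi_i\hat g_i(q)$. Here, the $\hat g_i$ are the columns of $G$ for~\eqref{eq:kin}. For~\eqref{eq:dyn}, they are the columns of $GZ$, and $v=Z\varphi$. As $Z$ is invertible, the $\hat g_i$ inherit the spanning property of Assumption~\ref{ass:bracket}.

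Regard vector fields as differential operators. Define a linear map $E:\mathcal{A}\to\R^{n_q}$ by $E(1)=0$ and
\begin{equation*}
E(X_{i_1}\cdots X_{i_k}):=(\hat g_{i_1}\cdots\hat g_{i_k}\mathrm{id})(0),\qquad k\in[1:s].
\end{equation*}
Every smooth function $\vartheta$ satisfies
\begin{equation*}
\vartheta(q(t))=\vartheta(0)+\sum_i\int_0^t\varphi_i(t')\,(\hat g_i\vartheta)(q(t'))\,\mathrm{d}t' .
\end{equation*}
We apply this identity $s+1$ times, starting from $\vartheta=\mathrm{id}$, and use $\sup\|\varphi\|=O(\|\bar u\|)$. With $w':=\log\Sig\varphi$, so that $\Sig\varphi=1+w'+O(\|w'\|^2)$, this yields
\begin{align}
q(p\tau)&=E(\Sig\varphi)+O(\|\bar u\|^{s+1})\nonumber\\
&=E(w')+O(\|w'\|^2+\|\bar u\|^{s+1}).\label{eq:chenfliess}
\end{align}
The map $E$ sends each iterated commutator of length at most $s$ to the corresponding Lie bracket of the $\hat g_i$ at zero. Hence its restriction $E_\mathfrak{g}$ to $\mathfrak{g}$ is onto. Let $B:=E_\mathfrak{g}$ for~\eqref{eq:kin} and $B:=\operatorname{diag}(E_\mathfrak{g},Z)$ for~\eqref{eq:dyn}. Then $B$ is onto, so $(A,B)$ is stabilizable. Each of $\|x\|$, $\|w'\|$ and $\|\bar u\|^s$ is at most $\sigma(x,\bar u)$. Therefore \eqref{eq:taylorx} and~\eqref{eq:chenfliess} give
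\begin{equation*}
F(x,\bar u)=Ax+B\psi(\bar u)+O\big(\sigma(x,\bar u)^{1+1/s}\big),
\end{equation*}
which implies~\eqref{eq:expansion}.
\\

\noindent\textbf{Closed loop.} Induction over a block shows that $(F^\eps,H^\eps)$ has uniform error at most $C_p\eps$, where $C_p=\sum_{j=0}^{p-1}L^j$. Thus $\theta\le C_p\sqrt\eps$. Grouping inputs into blocks turns a strictly feasible sequence for $f$ into one for $(F,H)$. Hence Theorem~\ref{thm:uniform} applies on $\bK$ and near the origin. It gives feasibility, $H\ge0$ along the closed loop, and, for the $i$-th block $\bar u_i$,
\begin{equation*}
\|x(ip)\|+\|\bar u_i\|^s\le C_1\lambda_1^i\|x(0)\|
\end{equation*}
with some $C_1>0$ and $\lambda_1\in(0,1)$. Since $\|f(x,u)\|=O(\|x\|+\|u\|)$, the states within this block are $O(\|x(ip)\|+\|\bar u_i\|)$. As $\bS$ is bounded, \eqref{eq:hoelder} follows with $\lambda=\lambda_1^{1/(sp)}$.

For the last assertion, we use the Chow--Rashevskii theorem, see~\cite{jean}. It joins any point of the connected open set $\operatorname{int}\bS$ to the origin, within that set, by finitely many integral curves of the fields $\pm g_i$. A curve of duration $T$ is traced by holding the input $\pm Te_i/(k\tau)$ for $k$ periods, and this input lies in $\bU$ for large $k$. Appending zero inputs gives a strictly feasible sequence.
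\end{proof}

The exponent in~\eqref{eq:hoelder} is optimal for~\eqref{eq:kin} when $s$ is the least integer for which Assumption~\ref{ass:bracket} holds. Indeed, by the ball-box theorem~\cite[Theorem~2.1]{jean}, there are states $x\to0$ whose sub-Riemannian distance from the origin is at least a constant times $\|x\|^{1/s}$. For any input that steers $x$ to the origin, $\tau\sum_t\|u(t)\|$ is at least this distance. Hence no controller satisfies~\eqref{eq:hoelder} with a larger exponent, even if it knows the plant.

\section{Examples}\label{sec:examples}

\noindent The following examples are worked out by hand. In the first two, $\bS=[-2,2]$, $\bU=[-1,1]$, $\ell=x^2+u^2$, $\Vf=5x^2$ and $\Xf=[-\frac12,\frac12]$.
\\

\noindent\textbf{The correction cannot be omitted}: Let $f(x,u)=2x+u$ and $f^\eps(x,u)=g(x)+u$ with
\begin{equation*}
g(x)=2x-\eps\tanh(2x/\eps).
\end{equation*}
This surrogate is smooth, $2$-Lipschitz in $x$ and exact at the origin, and its error is at most $\eps$. It satisfies~\eqref{eq:termdecrease} with $\mu=-g$. The terminal region fits the tightening of~\cite{source} only if $(2^N-1)\eps\le3/2$.

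For any such horizon and small $x$, the input zero followed by $\mu$ costs at most $x^2+5g(x)^2$. The optimal first input thus satisfies $|u|\le\sqrt5\,|g(x)|=O(|x|^3)$. The closed loop is $x^+=2x+O(|x|^3)$, which is unstable however small $\eps$ is. With the same surrogate and small $\eps$, the design of Theorem~\ref{thm:uniform} is exponentially stabilizing on any given compact subset of $\Xinf=(-1,1)$, for all long horizons.
\\

\noindent\textbf{The cost level cannot be omitted}: Let $\tilde f(x,u)=2x+u$, $\mu(x)=-2x$ and $f(x,u)=(2+2\varsigma)x+u$ with $0<\varsigma\le1/2$. Assumption~\ref{ass:model} holds with $c=2\varsigma$ and $\eta=4\varsigma$. For any tightening bounded by one, the state $1-\varsigma$ is feasible when $N$ is large. However, $x\ge1-\varsigma$ implies $f(x,u)\ge1-2\varsigma^2\ge1-\varsigma$ for all $u\in\bU$. Hence, with such a tightening, no error threshold serves all horizons and all feasible states at once.
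\\

\noindent\textbf{Wheeled robots}: Consider~\eqref{eq:kin} with $m=s=2$. In the basis $X_1,X_2,[X_1,X_2]$ of $\mathfrak{g}$, taken as orthonormal, the stage cost is
\begin{equation*}
\|x\|_Q^2+\tau^2\Big\|\sum_ju^j\Big\|^2+\frac{\tau^4}{4}\Big(\sum_{i<j}\det[u^i\mid u^j]\Big)^2+\|\bar u\|^4 .
\end{equation*}
Blocks of length $p=5$ suffice. With $\beta=|w_3|^{1/2}$ and $\beta'=\beta\operatorname{sign}w_3$, one may take
\begin{equation*}
\Gamma(w)=\big((w_1,w_2)^\top,\ \beta e_1,\ \beta'e_2,\ -\beta e_1,\ -\beta'e_2\big)/\tau .
\end{equation*}
By Theorem~\ref{thm:nonholonomic}, this one quartic cost works on every compact subset of $\operatorname{int}\bS$, given sufficient accuracy and horizon, for every plant of that theorem in which $g_1$, $g_2$ and $[g_1,g_2]$ span $\R^3$ on $\bS$. This includes the differential-drive robot with unknown wheel radii and an unknown constant slip angle. The cost still encodes geometry, in line with the findings of~\cite{rosenfelder}, but only that of the input path.

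\section{Conclusion}\label{sec:conclusion}

\noindent For Lipschitz plants with a stabilizable linearization, a small uniform error bound is enough to design an exponentially stabilizing MPC scheme with state constraints and terminal conditions. The surrogate has to be corrected only near the equilibrium, and longer horizons require neither more accuracy nor an unbounded tightening. In block form, the same design stabilizes smooth bracket-generating systems with velocity or acceleration inputs.

The thresholds are conservative, since they may decay exponentially in the cut-off $M$. In Theorems~\ref{thm:uniform} and~\ref{thm:nonholonomic}, they depend, like the admissible terminal level, on the unknown plant. We have also assumed a known equilibrium, exact state measurements and no disturbances in operation, and block MPC runs in open loop within each block. Certifying the thresholds from data and testing the design numerically remain to be done.

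\end{document}
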